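# The Limit Shape and the Learning Rates of Support Vector Machine Classifiers with Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We identify the function computed by the hinge loss support vector machine with a polynomial kernel of growing degree \(N\). Across any regular Bayes boundary it has the same limit shape, Vaaler's entire approximation of the sign function. Its misclassification error is therefore of smaller order than its hinge error, through which earlier learning rates were derived. We obtain the rate \(m^{-4/5+\varepsilon}\) on the interval and \(m^{-3/(d+3)+\varepsilon}\) on the \(d\)-dimensional sphere. Without any margin condition, we prove a comparison inequality that replaces the approximation error by \(N^{-3+\varepsilon}\). The exponent 3 is best possible.

**Index Terms**—Support vector machine classification; Polynomial kernel; Learning rate; Comparison inequality; Extremal function.

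## I. INTRODUCTION AND RESULTS

A support vector machine (SVM) minimizes the hinge loss, but it is judged by its misclassification error. Learning rates are usually obtained by bounding the second quantity by the first. We show that for polynomial kernels this step loses a power of the degree.

Let \(\rho\) be a probability distribution on \(X\times\{-1,1\}\) with marginal \(\rho_X\), and let \(z=\{(x_i,y_i)\}_{i=1}^m\) be an independent sample. The misclassification error \(\mathcal R\) is minimized by the Bayes rule \(f_c=\operatorname{sgn}f_\rho\), where \(f_\rho(x)=E(y|x)\). The hinge risk and its empirical version are
\[
\mathcal E(f)=\int(1-yf(x))_+\,d\rho,\qquad \mathcal E_z(f)=\frac1m\sum_{i=1}^m(1-y_if(x_i))_+ .
\]
We assume throughout that \(\|f_\rho\|_\infty\le b<1\), and we consider two settings.

**(J)** \(X=[-1,1]\), \(d=1\), and \(\rho_X\) has the Jacobi density \(c(1-x)^{\alpha_1}(1+x)^{\alpha_2}\), \(\alpha_i>-1\). Distance is measured in the variable \(t=\arccos x\).

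**(S)** \(X=\mathbb S^d\) with the geodesic distance, and \(\rho_X\) has a positive \(C^3\) density.

Let \(\mathcal P_N\) be the polynomials of degree at most \(N\) on \(X\), and let \(K_N\) be the reproducing kernel of \(\mathcal P_N\) in \(L_2(\rho_X)\). Write \(\|\cdot\|_1\) for the norm of \(L_1(\rho_X)\). Put \(\kappa=2+2\max(\alpha_1,\alpha_2,-\frac12)\) in (J) and \(\kappa=d\) in (S). It is classical that
\[
K_N(x,x)\le CN^\kappa,\qquad \|f\|_\infty\le CN^\kappa\|f\|_1\quad(f\in\mathcal P_N),\tag{1}
\]
and in (J) that \(K_N(x,x)\le CN\) on compact subsets of \((-1,1)\) [15].

For any Mercer kernel \(K\) whose reproducing kernel Hilbert space is \(\mathcal P_N\), the SVM is
\[
f_z\in\arg\min_{f\in\mathcal P_N}\{\mathcal E_z(f)+\lambda\|f\|_K^2\}.\tag{2}
\]
As is usual for polynomial kernels, the degree controls the capacity and \(\lambda\ge0\) is small. We assume that
\[
\lambda\|f\|_K^2\le m^{-1}\|f\|_1^2\qquad(f\in\mathcal P_N).\tag{3}
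\]
This covers the data dependent kernel \(K_N\) with the exponentially small \(\lambda\) of Sheng and Ye [1]. It also covers \((1+x\cdot x')^N\) with \(\lambda\le e^{-CN}/m\), and the unregularized scheme of [4].

Rates for polynomial kernels were given by Zhou and Jetter [2] on the interval and by Tong, Chen and Peng [3] on the simplex. Sheng and Ye [1] treated (J) with orthogonal polynomials and Gauss quadrature. For the hinge loss their exponent is \(\beta/(2+\beta(2-\alpha))\), where \(\alpha\le1\) and \(\beta\) is the \(L_1\) smoothness of \(f_c\). A jump of \(f_c\) forces \(\beta\le1\), so the rate is at best \(m^{-1/3}\). For the regular distributions defined below, the Gaussian kernel bounds of [6], [7], which refine [5], give \(m^{-2/(d+3)+\varepsilon}\). Zeng, Wu, Lin and Zhou [4] obtain bounds of the same type for polynomial kernels.

All these results use Zhang's inequality [8],
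\[
\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\mathcal E(\bar f)-\mathcal E(f_c),\qquad \bar f=\max(-1,\min(f,1)).\tag{4}
\]
They therefore pay for approximating the discontinuous function \(f_c\). The class dependent bounds of [9] contain the same term as a "minimizability gap". Koo et al. [11] study the solution directly, but in a fixed linear model. Cabannes and Vigogna [10] avoid (4) when a fixed hypothesis space contains a Bayes classifier, and they suggest seeking polynomial rates by a direct analysis. We carry out such an analysis for growing degree.

Let \(\Gamma=\{f_\rho=0\}\). We call \(\rho\) *regular* if \(f_\rho\in C^3\), \(\Gamma\neq\emptyset\), \(\nabla f_\rho\ne0\) on \(\Gamma\), and, in (J), \(\pm1\notin\Gamma\). Let \(d_\Gamma\) be the distance to \(\Gamma\), taken with the sign of \(f_\rho\). Define
\[
F(x)=\frac{\sin^2\pi x}{\pi^2}\Big(\sum_{k\ne0}\frac{\operatorname{sgn}k}{(x-k)^2}+\frac2x\Big),\qquad F_N=F\Big(\frac{Nd_\Gamma}{2\pi}\Big).
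\]
Here \(F\) is Vaaler's function [12], the odd part of Beurling's majorant of the sign function.

Constants \(C,c>0\) may depend on \(\rho\) and \(\varepsilon\), but not on \(m\), \(N\) or \(f\). We take \(\varepsilon>0\) small and \(m\) sufficiently large, and \(A\sim B\) means \(cB\le A\le CB\).

**Theorem 1.1.** *Let \(\rho\) be regular and \(N^\kappa\le m^{1-\varepsilon}\). With confidence \(1-1/m\),*
\[
\|f_z-F_N\|_1^2+\mathcal R(\operatorname{sgn}f_z)-\mathcal R(f_c)\le C\big(N^{\varepsilon-3}+N^dm^{\varepsilon-1}\big).
\]
*In (S), the choice \(N\sim m^{1/(d+3)}\) gives the learning rate \(m^{-3/(d+3)+\varepsilon}\).*

Suppose that \(N\to\infty\) and \(N^{d+2}\le m^{1-2\varepsilon}\). Then \(\|f_z-F_N\|_1=o(1/N)\), while \(\|F_N-f_c\|_1\sim1/N\). Thus the transition layer of the SVM has the shape \(F\) for every regular distribution. In this range the right side of (4) has exact order \(N^{-2}\), and the left side is of smaller order.

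On the interval, the misclassification error is essentially at most the square of the hinge error.

**Theorem 1.2.** *In (J), let \(\rho\) be regular, \(\alpha_1,\alpha_2<\frac12\), and \(N\sim m^{1/5}\). With confidence \(1-2/m\),*
\[
\mathcal R(\operatorname{sgn}f_z)-\mathcal R(f_c)\le Cm^{-4/5+\varepsilon}.
\]

The last result assumes nothing about \(\Gamma\). Put \(\Delta(f)=\mathcal E(f)-\min_{\mathcal P_N}\mathcal E\).

**Theorem 1.3.** *In (S), let \(f_\rho\in C^s\) with \(1\le s\le3\). Every \(f\in\mathcal P_N\) satisfies*
\[
\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le C\big(\Delta(f)+N^{\varepsilon-s}\big),\tag{5}
\]
*where \(C\) depends on \(f_\rho\) only through \(b\) and \(\|f_\rho\|_{C^s}\). For \(N\sim m^{1/(2s+d)}\), the SVM has the learning rate \(m^{-s/(2s+d)+\varepsilon}\) with confidence \(1-1/m\). The remainder in (5) cannot be replaced by \(o(N^{-3})\), even on a bounded family of quadratic functions \(f_\rho\).*

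The exponent \(s/(2s+d)\) is the minimax one [13], [14]. We do not prove matching lower bounds for Theorems 1.1 and 1.2. They concern the scheme (2), and plug-in rules can be faster on regular distributions [14].

The Gauss quadrature in [1] suggested our main tool, a quadrature rule with one node on \(\Gamma\). The use of Poisson summation together with Hermite interpolation comes from the Beurling–Selberg theory [12]. The tube and stopping time decompositions are standard devices of harmonic analysis.

## II. THE APPROXIMATION ERROR

**Proposition 2.1.** *Let \(f\in\mathcal P_N\) and \(\Delta(f)\le2\).*

(i) *Let \(\rho\) be regular and let \(U\) be a fixed neighborhood of \(\Gamma\). Then \(\min_{\mathcal P_N}\mathcal E-\mathcal E(f_c)\le CN^{-2}\), and*
\[
\|f-F_N\|_1^2+\|(f-f_c)1_{X\setminus U}\|_1+\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le C(\Delta(f)+N^{\varepsilon-3}).
\]

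(ii) *Under the assumptions of Theorem 1.3, inequality (5) holds.*

It suffices to treat large \(N\) and to obtain \(N^{C\varepsilon}\) in place of \(N^\varepsilon\). A quantity is *negligible* if it is \(O(N^{-j})\) for every \(j\).

In (J) we regard functions on \(X\) as even functions of \(t\in\mathbb S^1\). In both settings we then have \(d\rho_X=w\,d\sigma\), where \(\sigma\) is surface measure. Put \(\varphi=f_\rho w\), \(h=1-ff_c\) and \(h_-=\max(-h,0)\). Direct computation gives
\[
\mathcal E(f)-\mathcal E(f_c)=\int e_f\,d\sigma,\qquad e_f\ge|\varphi|h_++\tfrac{1-b}2wh_-,\tag{6}
\]
with \(e_f=|\varphi|h\) where \(|f|\le1\). Also
\[
\|f\|_1\le C\mathcal E(f),\qquad \|f-\bar f\|_1\le C(\mathcal E(f)-\mathcal E(f_c)).\tag{7}
\]
By (1), the condition \(\Delta(f)\le2\) implies \(\|f\|_\infty\le N^{\kappa+1}\).

We first recall some known facts.

**Lemma 2.2 ([12]).** *The function \(F\) is odd and entire of exponential type \(2\pi\). For \(|\xi|<1\) we have \(\widehat{F'}(\xi)=2\pi\xi(1-|\xi|)\cot\pi\xi+2|\xi|\). Every Schwartz function \(\Phi\) with spectrum in \([-1,1]\) satisfies*
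\[
\Phi(x)=\frac{\sin^2\pi x}{\pi^2}\sum_{k\in\mathbb Z}\Big(\frac{\Phi(k)}{(x-k)^2}+\frac{\Phi'(k)}{x-k}\Big).\tag{8}
\]

For such \(\Phi\), Poisson's formula and Bernstein's inequality also give
\[
\int\Phi=\sum_k\Phi(k),\qquad \sum_k\max_{|x-k|\le1}(|\Phi|+|\Phi'|+|\Phi''|)\le C\int|\Phi|.\tag{9}
\]
For \(x>0\), the definition of \(F\) yields
\[
1-F(x)=\frac{\sin^2\pi x}{\pi^2}\int_0^\infty\Big(u\coth\frac u2-2\Big)e^{-xu}\,du .
\]
The bracket lies between \(0\) and \(\min(u,u^2/6)\), and \(F'(0)=2\). Hence \(c\min(x,1)\le F(x)\le1\) for \(x>0\), and \(1-F\), \(F'\), \(F''\) are \(O((1+x)^{-3})\). Expanding \(\widehat{F'}\) at zero gives
\[
\int x(\operatorname{sgn}x-F(x))\,dx=\tfrac12\int x^2F'(x)\,dx=\tfrac16.\tag{10}
\]

The next lemma shows that the value (10) is minimal, and that the minimum is stable.

**Lemma 2.3.** *Let \(R\le N\) and \(N^\varepsilon/R\le\delta\le N^{-\varepsilon}\). Let \(v\ge0\) be supported in \([-R,R]\), with \(|v^{(j)}|\le C_jR^{-j}\) for all \(j\ge0\). Let \(f\) be a real entire function of type at most \(2\pi(1-\delta)\), bounded by \(N^{\kappa+1}\) on \(\mathbb R\). Put \(F_\delta(x)=F((1-\delta)x)\) and*
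\[
H=v(1-f\operatorname{sgn}x),\quad D=v(f-F_\delta),\quad I=\int|x|H_+,\quad J=R\int H_- .
\]
*There is a constant \(C_*\) such that \(\omega=I-v(0)/6+C_*(J+\delta)\) is at least \(\delta\) and, for each fixed \(c_0>0\),*
\[
\Big(\int v|\bar f-F_\delta|\Big)^2+\int_{\{xf\le0,\ v\ge c_0\}}|x|\,dx\le C\omega,\tag{11}
\]
\[
R^{-2}\int|x|^3|H|+\Big|v(0)f(0)-\int v(f-\operatorname{sgn}x)\Big|\le C\omega.\tag{12}
\]
*If \(\omega\le1\), then also \(\|D\|_\infty+\|D'\|_\infty\le C\sqrt\omega\).*

*Proof.* Since \(\delta R\ge N^\varepsilon\), cutting \(\hat v\) off smoothly to \([-\delta,\delta]\) changes \(v\), \(vf\) and \(D\) negligibly in every Schwartz seminorm. We may thus apply (8) and (9) to \(x^jvf\) and \(x^jD\), and we omit the negligible errors. Put
\[
S=\sum_k|k||H(k)|,\qquad T=R^{-2}\int|x|^3|H|.
\]
For \(k\ne0\), let \(M_k\) be the maximum of \(|H''|\) on \([k-\frac12,k+\frac12]\), and let \(J_k\) be the integral of \(H_-\) over this interval.

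*Step 1: quadrature.* Let \(u\) be \(v\) or \(R^{-2}x^2v\). The second derivative of \(|x|u\) is a point mass \(2u(0)\) at the origin plus a function of variation \(O(1/R)\). So the Fourier transform of \(|x|u\) at an integer \(j\ne0\) is \(-u(0)/(2\pi^2j^2)+O(R^{-1}|j|^{-3})\). Poisson's formula gives
\[
\int|x|u=\sum|k|u(k)+u(0)/6+O(1/R).
\]
Subtract the identity \(\int xuf=\sum ku(k)f(k)\). The two choices of \(u\) yield
\[
\sum|k|H(k)\le I-v(0)/6+C/R,\qquad T\le S+2J+C/R.\tag{13}
\]

*Step 2: second derivatives.* Write \(H=H_0-D\operatorname{sgn}x\), where \(H_0=v(1-F_\delta\operatorname{sgn}x)\). We have \(|H_0|+|H_0''|\le C(1+|x|)^{-3}\) for \(x\neq0\). Applying (9) to \(xD\) and \(x^3D\) gives
\[
\sum|k|M_k\le C(I+J+1),\qquad R^{-2}\sum|k|^3M_k\le C(T+1/R).\tag{14}
\]

*Step 3: values at the nodes.* Let \(0<\eta\le\frac12\). Integrate Taylor's formula over \([k-\eta,k+\eta]\), and then over the half on which the linear term is nonpositive. This gives
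\[
H_-(k)\le\frac{J_k}\eta+\eta^2M_k,\qquad |H'(k)|\le\frac{2|H(k)|}\eta+\frac{2J_k}{\eta^2}+\eta M_k.\tag{15}
\]
Only \(0<|k|\le R\) matters. Take \(\eta=\theta|k|/R\) in the first inequality. By (13) and (14),
\[
S\le I-v(0)/6+C/R+2J/\theta+C\theta^2(S+J+1/R).
\]
Fix \(\theta\) so small that \(C\theta^2\le\frac12\), and then take \(C_*\) large. We obtain \(\omega\ge S/2+J+\delta\), and hence \(T\le C\omega\).

The trapezoidal rule on each half-line gives \(\int v\operatorname{sgn}x=\sum_{k\ne0}v(k)\operatorname{sgn}k+O(1/R)\). Since \(\int vf=\sum v(k)f(k)\), the second term of (12) is at most \(S+C/R\). This proves (12).

*Step 4: interpolation.* Let \(\omega\le1\), so that \(I+J\le C\). By (14) and the Cauchy–Schwarz inequality, \(R^{-1}\sum k^2M_k\le C\sqrt\omega\). In the second inequality of (15) take \(\eta=\frac12\max(\sqrt\omega,|k|/R)\). Then \(4\eta^2\ge\sqrt\omega\,|k|/R\), and therefore
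\[
\sum_{k\ne0}|k|(|H(k)|+|H'(k)|)\le C\sqrt\omega .
\]
The function \(F_\delta\) also satisfies the hypotheses of the lemma. For it, \(J=0\) and \(I=v(0)/6+O(\delta)\) by (10). So the same sum for \(H_0\) is \(O(\sqrt\delta)\), and the same sum for \(D\) is \(O(\sqrt\omega)\).

Apply (8) to \(x^2D\), for which the term \(k=0\) vanishes. Since
\[
\int\frac{\sin^2\pi x}{x^2}\Big(\frac1{(x-k)^2}+\frac1{|x-k|}\Big)dx\le\frac C{|k|},
\]
we get \(\int|D|\le C\sqrt\omega\). Then (9) bounds \(\|D\|_\infty\) and \(\|D'\|_\infty\).

If \(xf(x)\le0\) and \(v(x)\ge c_0\), then \(|F_\delta(x)|\le C\sqrt\omega\). When \(\omega\) is below a small constant \(\omega_0\), this forces \(|x|\le C\sqrt\omega\), and (11) follows. When \(\omega\ge\omega_0\), we have \(I+1\le C\omega\). In that case the second integral in (11) is at most \(I/c_0\). The first is at most \(C(\sqrt I+1)\), because \(v|\bar f-\operatorname{sgn}x|\le\min(H_+,C)\). ∎

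We now pass to the sphere. Let \(B\) be a ball of radius \(r\in[N^{2\varepsilon-1},N^{-\varepsilon}]\). A function \(0\le\psi\le1\) is *adapted* to \(B\) if it is supported in \(B\) and \(|\nabla^j\psi|\le C_jr^{-j}\) for all \(j\). We call \(B\) a *boundary ball* if \(\varphi\) has a zero in \(3B\) and
\[
G:=\inf_{100B}|\nabla\varphi|>0,\qquad r|\nabla^2\varphi|+r^2|\nabla^3\varphi|\le G/\Lambda\ \text{ on }100B.
\]
Here \(\Lambda\) is a large constant depending only on \(d\). Put \(E_B=Gr^{d-2}N^{\varepsilon-3}\).

**Lemma 2.4.** *Let \(\psi\) be adapted to a boundary ball \(B\). There are a number \(0\le A_B\le CGr^{d-1}N^{-2}\) and a function \(g_B\) with \(|g_B|\le\psi\) that have the following properties.*

(a) *The uniform distance from \(g_B\) to the spherical polynomials of degree at most \(N\) is negligible, and \(\int(\psi|\varphi|-\varphi g_B)\,d\sigma\le A_B+CE_B\).*

(b) *For a suitable constant \(C_1\), and every \(f\in\mathcal P_N\) bounded by \(N^{\kappa+1}\), the number*
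\[
\omega_B=\int\psi(|\varphi|h_++C_1Gr\,h_-)\,d\sigma-A_B+C_1E_B
\]
*satisfies*
\[
Gr^{1-d}\Big(\int\psi|\bar f-F_N|\,d\sigma\Big)^2+\int_{\{\varphi f\le0,\ \psi\ge c_0\}}|\varphi|\,d\sigma\le C\omega_B .
\]

*Proof.* Put \(\ell=(r/N)^{1/2}\), \(\delta=N^\varepsilon/(Nr)\) and \(a=N/(2\pi(1-\delta))\).

*Step 1: tubes.* The field \(n=\nabla\varphi/|\nabla\varphi|\) has Lipschitz constant \(C/(\Lambda r)\) on \(100B\). For large \(\Lambda\), the normal map \((\zeta,t)\mapsto\zeta\cos t+n(\zeta)\sin t\) is therefore uniformly bi-Lipschitz on \((\Gamma\cap50B)\times[-30r,30r]\).

Choose a maximal \(\ell\)-separated set \(\{\zeta_k\}\) in \(\Gamma\cap5B\). It has \(O((r/\ell)^{d-1})\) points. Let \(\Pi_k\) be the orthogonal projection onto \(\{\zeta_k,n(\zeta_k)\}^\perp\), and use the coordinates
\[
x=\sqrt{1-|u|^2}\,(\zeta_k\cos t+n(\zeta_k)\sin t)+u,\qquad u=\Pi_kx .
\]
In them \(d\sigma=dt\,du\), and \(f\) is a trigonometric polynomial of degree at most \(N\) in \(t\). If \(d=1\), there is one point \(\zeta_k\) and no variable \(u\).

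For a large constant \(C'\), the tubes \(|t|\le10r\), \(|u|\le C'\ell\) cover \(B\). By the bi-Lipschitz property, any point of the \(k\)th tube of doubled width has its nearest point on \(\Gamma\) within \(C\ell\) of \(\zeta_k\). Hence these wider tubes have bounded overlap, \(\|\Pi_i-\Pi_k\|\le C\ell/r\) when two of them meet, and \(\partial_td_\Gamma=1+O(\ell/r)\) in each.

Let \(\theta_k=\theta(|\Pi_kx|/(C'\ell))\), where \(0\le\theta\le1\) is smooth, equals \(1\) on \([0,1]\) and vanishes beyond \(2\). Put \(\psi_k=\psi\,\theta_k\prod_{i<k}(1-\theta_i)\). Then \(\sum\psi_k=\psi\). Since \(\Pi_ix=u+(\Pi_i-\Pi_k)x\), we have
\[
|\partial_t^j\partial_u^\alpha\psi_k|\le C_{j,\alpha}\,r^{-j}\ell^{-|\alpha|}.\tag{16}
\]

In the \(k\)th tube \(G/2\le\partial_t\varphi\le3G\). So \(\Gamma\) is a graph \(t=\gamma(u)\) there, with \(\gamma(0)=0\), \(\nabla\gamma(0)=0\) and \(|\nabla^j\gamma|\le Cr^{1-j}\) for \(j=2,3\). Its quadratic Taylor polynomial \(Q_k\) satisfies
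\[
|Q_k|\le C/N,\qquad |\gamma-Q_k|^2\le C/(rN^3).\tag{17}
\]

*Step 2: proof of (b).* Fix \(k\) and \(u\), and write \(t'=t-\gamma(u)\). Let
\[
p(t')=\varphi_t+\tfrac12\varphi_{tt}t'-CGt'^2/(\Lambda r^2),
\]
with the derivatives taken at \(t'=0\). By Taylor's formula, \(G/4\le p\le\varphi/t'\) in the tube. Apply Lemma 2.3 in the variable \(x=at'\), with \(v=v_{k,u}=\psi_kp/G\) and \(R=10ar\). The resulting number \(\omega_{k,u}\) satisfies
\[
\frac{G\omega_{k,u}}{a^2}\le\int\psi_k(|\varphi|h_++CGr\,h_-)\,dt-\frac{Gv_{k,u}(0)}{6a^2}+\frac{CG\delta}{N^2}.
\]
Define \(A_B=\frac G{6a^2}\sum_k\int v_{k,u}(0)\,du\). The cross sections of the tubes have total measure \(O(r^{d-1})\), so
\[
Ga^{-2}\sum_k\int\omega_{k,u}\,du\le\omega_B.\tag{18}
\]
Moreover \(F_\delta(x)=F(Nt'/2\pi)\) and \(d_\Gamma=t'(1+O(\ell/r))\). Hence \(\int v|F_\delta-F_N|\,dx\le C\ell/r\le C\sqrt\delta\). Where \(\psi\ge c_0\), some \(\psi_k\) is at least \(c_0/C\). Integrating (11) in \(u\), summing in \(k\) and using the Cauchy–Schwarz inequality gives (b).

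*Step 3: proof of (a).* Put \(a'=(1-\delta)N/2\pi\) and
\[
g_B=\sum_k\psi_kF(a'(t-Q_k(u))).
\]
On a fixed line, \(\psi_k\varphi/t'\) differs from \(Gv_{k,u}(0)\) by at most \(CG\min(|t'|/r,1)\). With \(\eta=\gamma-Q_k\), formula (10) and the oddness of \(F\) give
\[
\int t'\big(\operatorname{sgn}t'-F(a'(t'+\eta))\big)\,dt'=\frac1{6a'^2}+\eta^2 .
\]
By (17) and the decay of \(1-F\), this line contributes \(Gv_{k,u}(0)/(6a^2)+O(G\delta N^{-2})\). Integration gives the inequality in (a).

It remains to locate the spectrum. By the Paley–Wiener theorem, \(F(x)/x\) is the Fourier transform of a function in \(L_2[-1,1]\). So each term of \(g_B\) is a superposition, of total mass \(O(N)\), of functions \(\beta e^{i\xi t}\) with
\[
|\xi|\le(1-\delta)N,\qquad \beta=\psi_k\,(t-Q_k)e^{-i\xi Q_k}.
\]
The amplitude \(\beta\) satisfies (16). The Laplace–Beltrami operator is
\[
\mathcal L=(1-|u|^2)^{-1}\partial_t^2+\sum_{i,j}\partial_i(\delta_{ij}-u_iu_j)\partial_j .
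\]
Therefore \((\mathcal L+\xi^2)(\beta e^{i\xi t})=(N/r)\beta_1e^{i\xi t}\), where \(\beta_1\) again satisfies (16). Iterating, \((\mathcal L+\xi^2)^j(\beta e^{i\xi t})=O((N/r)^j)\).

On harmonics of degree \(l>N\), the operator \(\mathcal L+\xi^2\) is a scalar of modulus at least \(\delta l^2\). Thus the component of \(\beta e^{i\xi t}\) of degree \(l\) has uniform norm at most \(C_jl^{d/2}(N^{2-\varepsilon}/l^2)^j\). The sum over \(l>N\) is negligible. ∎

For part (ii) of the proposition we must also deal with degenerate points of \(\Gamma\).

**Lemma 2.5.** *In (S), let \(\|\varphi\|_{C^3}\le M\). There is a partition of unity \(1=\psi_*+\sum_B\psi_B\), with bounded overlap, in which each \(\psi_B\) is adapted to \(B\). Each \(B\) is a boundary ball or has no zero of \(\varphi\) in \(3B\). Moreover*
\[
\int\psi_*|\varphi|\,d\sigma+\sum_{\text{boundary balls}}E_B\le CMN^{7\varepsilon-3}.
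\]

*Proof.* By homogeneity take \(M=1\). For each radius \(r=2^{-i}N^{-\varepsilon}\ge N^{2\varepsilon-1}\), fix a boundedly overlapping cover by balls of radius \(r\), with an adapted partition of unity \(\{\chi_B\}\).

Put \(\mu_B=r+\sup_{100B}|\nabla^2\varphi|\). Call \(B\) *good* if \(\varphi\ne0\) on \(3B\) or \(\inf_{100B}|\nabla\varphi|\ge\Lambda r\mu_B\), and *bad* otherwise. Let \(\Theta_r\) be the sum of the \(\chi_B\) over bad balls of radius \(r\). Define
\[
\psi_B=\chi_B\prod_{r'>r}\Theta_{r'}\quad(B\text{ good}),\qquad \psi_*=\prod_r\Theta_r .
\]
These functions sum to \(1\), and \(\psi_B\) is adapted by Leibniz's rule. A ball of radius \(r/2\) that meets a good ball of radius \(r\) is good. So at most two radii occur at any point.

If \(B\) is bad, then \(|\nabla\varphi|\le Cr\mu_B\) and \(|\varphi|\le Cr^2\mu_B\) on \(100B\). We claim that for each \(r\),
\[
\sum_{B\text{ bad}}\mu_Br^{d-1}\le C\log N.\tag{19}
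\]
The balls with \(\mu_B\le C'r\) contribute \(O(1)\). Suppose that \(\mu\le\mu_B<2\mu\), where \(\mu\ge C'r\) and \(C'\) is large. Then \(|\nabla^2\varphi|\ge\mu/2\) on \(B\). At each point of \(B\), two of the rotation fields \(x_i\partial_j-x_j\partial_i\), say \(V\) and \(V'\), therefore satisfy
\[
|VV'\varphi|\ge c\mu,\qquad |V'\varphi|\le Cr\mu .
\]
Cut each orbit of \(V\) into \(O(1/\mu)\) arcs on which \(VV'\varphi\) varies by at most \(c\mu/2\). In each arc these two inequalities hold on a set of parameter length \(O(r)\). So the balls in question cover measure \(O(r/\mu)\) and contribute \(O(1)\). Summing over dyadic \(\mu\) proves (19).

The balls of the largest radius contribute \(O(N^{3\varepsilon-3})\) to \(\sum E_B\). Any other ball with \(\psi_B\not\equiv0\) meets a bad ball \(B'\) of radius \(2r\), so that \(G\le Cr\mu_{B'}\). By (19) these balls contribute \(O(N^{\varepsilon-3}\log^2N)\). Finally, (19) at the smallest radius gives \(\int\psi_*|\varphi|\le CN^{6\varepsilon-3}\log N\). ∎

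**Proof of Proposition 2.1.** In both parts we use a partition \(1=\psi_*+\psi_0+\sum_B\psi_B\), where the sum runs over boundary balls with \(G\le C\). The function \(\psi_0f_c\) will have derivatives of order \(j\) bounded by \(C_jN^{j(1-2\varepsilon)}\). By Jackson's theorem, its distance to the polynomials of degree \(N\) is then negligible.

The function \(g=\psi_0f_c+\sum g_B\) satisfies \(|g|\le1\). In (J) we replace it by its even part, which does not increase \(\mathcal E\). Lemma 2.4(a) gives, up to a negligible term,
\[
\min_{\mathcal P_N}\mathcal E-\mathcal E(f_c)\le\int\psi_*|\varphi|+\sum(A_B+CE_B).\tag{20}
\]
For large \(N\) we have \(C_1Gr\le\frac{1-b}2w\) on \(B\). So (6) gives \(\int\psi_Be_f\ge\omega_B+A_B-C_1E_B\). When we subtract (20), the main terms \(A_B\) cancel:
\[
\int\psi_0e_f+\sum\omega_B\le\Delta(f)+\int\psi_*|\varphi|+C\sum E_B+N^{-3}.\tag{21}
\]
At every point some member of the partition is at least a constant \(c_0\). Hence Lemma 2.4(b) yields
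\[
\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\int_{\{\varphi f\le0\}}|\varphi|\le C\Big(\int\psi_*|\varphi|+\int\psi_0e_f+\sum\omega_B\Big).\tag{22}
\]

(i) Take \(r=N^{-\varepsilon}\), and center the balls at a maximal \(r/4\)-separated subset of \(\Gamma\). There are \(O(r^{1-d})\) of them, and they are boundary balls with \(G\sim1\). Choose adapted \(\psi_B\) whose sum is at most \(1\), and equals \(1\) within distance \(r/4\) of \(\Gamma\). Let \(\psi_*=0\).

Then (20) is \(O(N^{-2})\), and the right side of (21) is at most \(\Delta(f)+CN^{2\varepsilon-3}\). By (22) this bounds the misclassification error. It also bounds \(\|(f-f_c)1_{X\setminus U}\|_1\), since \(e_f\ge cw|f-f_c|\) outside \(U\).

By Lemma 2.4(b) and the Cauchy–Schwarz inequality, \(\|(1-\psi_0)(\bar f-F_N)\|_1^2\le C\sum\omega_B\). Regularity gives \(\rho_X(|f_\rho|\le t)\le Ct\). Hence \(\|u\|_1^2\le C\|f_\rho u\|_1\) whenever \(|u|\le2\), and so \(\|\psi_0(\bar f-f_c)\|_1^2\le C\int\psi_0e_f\). Finally, \(\psi_0|F_N-f_c|\le C(Nr)^{-3}\), and \(\|f-\bar f\|_1\le C(\Delta(f)+N^{-2})\) by (7). Adding these estimates proves (i).

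(ii) By mollification, replace \(f_\rho\) by a function at uniform distance \(O(N^{-s})\), with \(C^1\) norm \(O(1)\) and \(C^3\) norm \(O(N^{3-s})\). By (7), this changes \(\Delta(f)\) and the excess misclassification error by \(O(N^{-s})\). Use Lemma 2.5 with \(M=CN^{3-s}\), and let \(\psi_0\) collect the balls with no zero in \(3B\). Then (21) and (22) give (5). ∎

## III. THE SAMPLE ERROR

**Proposition 3.1.** *Let \(N^\kappa\le m^{1-\varepsilon}\). With confidence \(1-1/m\) we have \(\Delta(f_z)\le\tau\), where*

(i) \(\tau=N^{\varepsilon-3}+N^dm^{\varepsilon-1}\) *if \(\rho\) is regular;*

(ii) \(\tau=(N^dm^{\varepsilon-1})^{1/2}\) *for any \(\rho\) in (S).*

*Proof.* Let \(f_N\) minimize \(\mathcal E\) on \(\mathcal P_N\), and put
\[
\Sigma=\sup_{f\in\mathcal P_N,\ \Delta(f)\le\tau}|(\mathcal E_z-\mathcal E)(f)-(\mathcal E_z-\mathcal E)(f_N)|.
\]
By (3) and (7), \(\mathcal E_z(f_z)\le\mathcal E_z(f_N)+C/m\). If \(\Delta(f_z)>\tau\), the segment from \(f_N\) to \(f_z\) contains a point with \(\Delta=\tau\). Convexity then gives \(\Sigma\ge\tau-C/m\ge\tau/2\).

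Let \(Z=\frac1m\sum\epsilon_iK_N(\cdot,x_i)\), where the \(\epsilon_i\) are independent random signs. Symmetrization and the contraction principle [16, Theorem 4.12] give, for \(p\ge1\),
\[
E\Sigma^p\le4^pE\sup_{\Delta(f)\le\tau}\Big|\int(f-f_N)Z\,d\rho_X\Big|^p.
\]
Suppose that \(K_N(x,x)\le L\) on a set \(A\). For \(x\in A\), the variables \(\epsilon_iK_N(x,x_i)\) have variance at most \(L\) and modulus at most \(C\sqrt{LN^\kappa}\). Both \(Z\) and its gradient are bounded by a fixed power of \(m\). Bernstein's probability inequality, on a net of polynomial size, therefore gives
\[
\big(E\sup_A|Z|^p\big)^{1/p}\le C_p\sqrt{L\log m/m}.
\]

In case (i), choose \(U\) so that \(K_N(x,x)\le CN^d\) on \(U\). By Proposition 2.1(i), the integral above is at most \(C\sqrt\tau\sup_U|Z|+C\tau\sup_X|Z|\). In case (ii) it is at most \(C\sup_X|Z|\), by (7). In both cases
\[
(E\Sigma^p)^{1/p}\le C_p\,\tau\, m^{-\varepsilon/2}\sqrt{\log m}.
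\]
Markov's inequality with \(p=4/\varepsilon\) finishes the proof. ∎

For Theorem 1.2 we need one more estimate.

**Lemma 3.2.** *In (J), let \(N\le m/\log m\). With confidence \(1-1/m\), for \(y=\pm1\) and every function \(u\) of bounded variation,*
\[
\Big|\frac1m\sum_{i:\,y_i=y}u(x_i)-\int u\,\frac{1+yf_\rho}2\,d\rho_X\Big|\le C\sqrt{\frac{\log m}{Nm}}\,\big(N\|u\|_1+\operatorname{Var}u\big).
\]
*Here \(\operatorname{Var}\) denotes total variation.*

*Proof.* First let \(u\) be the indicator of an interval of \(\rho_X\)-mass at most \(1/N\). Bernstein's inequality and a union bound over a grid of mass \(1/m\) bound the left side by \(C\sqrt{\log m/(Nm)}\), simultaneously for all such intervals. Now cut \(X\) into \(N\) intervals of equal mass. On each of them, summation by parts bounds the deviation for general \(u\) by this quantity times \(\inf|u|+2\operatorname{Var}u\). Sum over the intervals. ∎

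## IV. ESTIMATES OF THE LEARNING RATES

**Proof of Theorem 1.1.** Combine Proposition 3.1(i) with Proposition 2.1(i). ∎

**Proof of Theorem 1.2.** Stability alone locates the decision boundary to within about \(N^{-3/2}\). To reach \(N^{-2}\), we use the optimality of \(f=f_z\) against a shift of its transition layer.

We work on the events of Proposition 3.1(i) and Lemma 3.2, in the variable \(t\). Write \(A\lesssim B\) for \(A\le CN^{C\varepsilon}B\). Then \(\Delta(f)\lesssim N^{-3}\). By Proposition 2.1, (6) and (7),
\[
\|f-f_c\|_1\le C/N,\qquad \int|\varphi||f-f_c|\,dt+\|f-\bar f\|_1\le CN^{-2}.\tag{23}
\]

Let \(\pm t_i\) be the points of \(\Gamma\). The proof of Proposition 2.1(i) uses one ball and one tube at each of them. Let \(v_i\) be the weight of Lemma 2.3 at \(t_i\), so that \(v_i\sim1\) within distance \(r/4\) of \(t_i\). By (18) and (21), the corresponding \(\omega\) satisfies \(\omega\lesssim1/N\), and \(\int\psi_0e_f\lesssim N^{-3}\). Put \(W=\prod_i(\cos t-\cos t_i)^3\). The first term of (12) now gives
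\[
\|W(f-f_c)\|_1\lesssim N^{-3}.\tag{24}
\]

*Step 1: the leading coefficients of \(f\) are small.* Since \(\alpha_1,\alpha_2<\frac12\), we have \(w\ge c\sin^2t\). Put \(W_1=W\sin^2t\). The Fourier coefficients of \(Wf_c\) and \(W_1f_c\) are \(O(k^{-4})\). Hence (24) gives \(|\widehat{W_1f}(k)|\lesssim N^{-3}\) for \(k\ge N/2\). The top coefficients of \(W_1f\) determine those of \(f\) through a fixed invertible triangular system. So for each fixed \(l\ge0\),
\[
|\hat f(N-l)|\lesssim N^{-3}.\tag{25}
\]

*Step 2: an admissible direction.* Fix \(j\), and define
\[
\chi_1=\sin^3t\prod_{i\ne j}(\cos t-\cos t_i),\qquad \chi=\chi_1\sin^2t,\qquad q=\chi f' .
\]
Then \(q\) is an even trigonometric polynomial of degree \(N+O(1)\). By (25), deleting its terms of degree above \(N\) gives \(\tilde q\in\mathcal P_N\) with \(\|q-\tilde q\|_\infty\lesssim N^{-2}\).

By (23), \(\chi_1f\) is within \(C/N\), in \(L_1(dt)\), of the function \(\chi_1f_c\), which has bounded variation. Stechkin's inequality states that \(\int|P'|\le Cn\int|P(\cdot+1/n)-P|\) for trigonometric polynomials of degree at most \(n\). It gives \(\int|(\chi_1f)'|\le C\), and hence \(\int|\chi_1f'|\le C\). Since \(w\sin^2t\) is bounded, this and Bernstein's inequality yield
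\[
\|q\|_1\le C,\qquad \|q\|_\infty+\operatorname{Var}q\le CN.
\]

*Step 3: optimality.* The directional derivatives of the objective in (2) along \(\pm\tilde q\) are nonnegative. The polynomial \(f\) is not constant, so almost surely at most \(2N\) sample points satisfy \(y_if(x_i)=1\). By (3), \(\lambda|\langle f,\tilde q\rangle_K|\le C/m\). Therefore
\[
\Big|\frac1m\sum_iy_iq(x_i)1_{\{y_if(x_i)<1\}}\Big|\lesssim N^{-2}+N^2/m\lesssim N^{-2}.
\]
By Rolle's theorem, \(q\) vanishes between consecutive solutions of \(f=1\), and also between those of \(f=-1\). So the functions \(q1_{\{\pm f<1\}}\) have variation at most \(3\operatorname{Var}q\). Lemma 3.2 lets us replace the sum by the corresponding integral, with error \(C\sqrt{N\log m/m}\lesssim N^{-2}\).

Put \(w_\pm=w(1\pm f_\rho)/2\). After integration by parts, that integral is
\[
-\int(\varphi\chi)'f+\int(w_+\chi)'(f-1)_++\int(w_-\chi)'(-f-1)_+ .
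\]
Since \(|(w_\pm\chi)'|\le Cw\), the last two terms are \(O(N^{-2})\) by (23). Also \(\int(\varphi\chi)'f_c=0\), because \(\varphi\) vanishes at the jumps of \(f_c\). Thus
\[
\Big|\int(\varphi\chi)'(f-f_c)\,dt\Big|\lesssim N^{-2}.
\]
The even function \((\varphi\chi)'\) is nonzero at \(\pm t_j\) and vanishes at the other points of \(\Gamma\). So there is a number \(c_j\) with \(|c_j|\sim1\) such that
\[
|(\varphi\chi)'(t)-c_j(v_j(t)+v_j(-t))|\lesssim|\varphi(t)|.
\]
By (23), \(|\int v_j(f-f_c)\,dt|\lesssim N^{-2}\). Passing to the rescaled variable of Lemma 2.3 multiplies this integral by \(a\sim N\). The second term of (12) then gives
\[
|f(t_j)|\lesssim1/N.\tag{26}
\]

*Step 4: the misclassified set.* The function \(Wf_c\) is within \(CN^{-3}\) of \(\mathcal P_N\) in the uniform norm. So (1) and (24) give \(\|W(f-f_c)\|_\infty\lesssim N^{\kappa-3}\). Since \(\kappa<3\) and \(\varepsilon\) is small, every misclassified point of \([0,\pi]\) lies within \(r/4\) of some \(t_j\).

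There the last assertion of Lemma 2.3 applies. In the rescaled variable, it confines the misclassified points to \(|x|\le C\sqrt\omega\). It also shows that \(df/dx\ge1\) on this interval, since \(F'(0)=2\). By (26), the misclassified points satisfy \(|x|\lesssim1/N\), that is, \(|t-t_j|\lesssim N^{-2}\). As \(|\varphi|\le C|t-t_j|\) there,
\[
\mathcal R(\operatorname{sgn}f_z)-\mathcal R(f_c)\lesssim N^{-4}\sim m^{-4/5}.
\]
Renaming \(\varepsilon\) completes the proof. ∎

**Proof of Theorem 1.3.** Inequality (5) is trivial if \(\Delta(f)>2\), and otherwise it is Proposition 2.1(ii). Together with Proposition 3.1(ii) it gives the learning rate.

For sharpness, let \(\rho_X\) be uniform. Let \(n\) be the least multiple of \(4\) greater than \(N+2d\), and let \(T_n\) be the Chebyshev polynomial. Put
\[
\eta=\frac1{10n},\qquad f_\rho=\frac{x_1^2-\eta^2}2,\qquad u=\eta^2T_n(x_1)(1-x_1^2)^{(d+1)/2}.
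\]
The coordinate \(x_1\) has density proportional to \((1-x_1^2)^{(d-2)/2}\). For \(h\in\mathcal P_N\), the conditional mean \(E(h|x_1)\) is a polynomial of degree at most \(N\). The orthogonality of \(T_n\) therefore gives \(\int uh\,d\rho_X=0\).

Since \(T_n(x)=\cos(n\arcsin x)\), we have \(u\ge\eta^2/2\) for \(|x_1|\le2\eta\). Elsewhere \(f_\rho\ge\eta^2\ge|u|\). So \(f_\rho+u\ge0\) everywhere. For \(f\in\mathcal P_N\) and \(h=1-f\),
\[
\begin{aligned}
\mathcal E(f)-\mathcal E(1)&\ge\int\Big(f_\rho h_++\frac{1-f_\rho}2h_-\Big)d\rho_X\\
&=\int\Big((f_\rho+u)h_++\Big(\frac{1-f_\rho}2-u\Big)h_-\Big)d\rho_X\ge0 .
\end{aligned}
\]
Thus \(\Delta(1)=0\). On the other hand, the constant classifier \(1\) has excess misclassification error \(\int(f_\rho)_-\,d\rho_X\sim N^{-3}\). ∎
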